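# The Price of Invariance in Linear Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear Gaussian factor model, every informative representation of the covariates reveals something about their idiosyncratic error. We determine how much information about the outcome a representation can carry if it reveals at most $\epsilon$ nats about that error. Representations may be nonlinear, stochastic, and of any dimension. Below an explicit signal threshold, a linear representation is optimal for small $\epsilon$, and the answer is of order $\epsilon$. Above the threshold, the answer is $\epsilon^\gamma$ up to logarithmic factors, for an explicit $\gamma<1$, and one bit built from a Hermite function attains it. The result follows from a sharp *reverse data processing inequality* for jointly Gaussian vectors. We also derive its consequences for models with many covariates, for downstream tasks, and for nonlinear outcomes.

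## 1 Introduction

Achille and Soatto (2018) ask two things of a representation: it should retain information about an outcome, and it should be invariant to nuisances. Montiel Olea and Velez (2022) examine these requirements in a linear Gaussian factor model with outcome $y$ and covariates $x\in\mathbb R^k$. Their nuisance is the idiosyncratic error $v$ in the covariates. They show that $\mathbb E[y|x]$ is sufficient, and that it has the least mutual information with $v$ among nonstochastic linear sufficient representations. That mutual information is positive, and it is of order $1/k$ when factors are strong.

In this work, we ask what further invariance costs when *every* representation $T$ is allowed. The object of interest is the frontier

$$F(\epsilon)=\sup\{I(T;y): I(T;v)\le\epsilon\}.$$

The Gaussian information bottleneck is solved by linear representations (Chechik et al. (2005)), so one might expect the same here. We show that linear representations can miss the frontier by a power of $\epsilon$, and we find the correct power.

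**A Threshold for Linear Representations.** Proposition 1 computes the best linear trade-off for small $\epsilon$. It also shows that this trade-off is optimal among all representations if a signal index $\kappa$ is at most one. With strong factors, $\kappa$ grows like $k$.

**The Exact Exponent.** Theorem 1, our main result, concerns jointly Gaussian vectors of any dimension. In the scalar case it reads as follows. Let $Y$ and $V$ have squared correlations $a$ and $b$ with $X$, where $0<b<a<1$. Up to logarithmic factors, every representation $T$ of $X$ with $I(T;V)\le\epsilon$ satisfies $I(T;Y)\le\epsilon^\gamma$, where

$$\gamma=\frac{\operatorname{artanh}\big((1-a)/\sqrt{1-b^2}\big)}{\operatorname{artanh}\big((1-b)/\sqrt{1-b^2}\big)}.\tag{1}$$

A binary function of $X$ attains the bound. Proposition 2 deduces that $F(\epsilon)=\epsilon^{\gamma+o(1)}$ in the factor model whenever $\kappa>1$, with $\gamma<1$ given by one scalar equation.

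**Invariance to Any Polynomial Order.** Our bounds are uniform in $k$ under strong factors. Linear representations become uninformative once $I(T;v)=o(1/k)$. Nonlinear ones remain informative at $I(T;v)=k^{-\ell}$ for every fixed $\ell$, and at no faster rate. Up to a polynomial in $\ell$, the most information they can retain is $(R^2/(2-R^2))^\ell$, where $R^2$ is the share of the outcome's variance explained by the factors.

**Decision Problems and Nonlinear Outcomes.** Proposition 3 shows that the largest gain in a task with bounded loss is $\epsilon^{\gamma/2}$, up to logarithms. It also shows that no representation is optimal for both point forecasts and density forecasts. Proposition 4 identifies the exponent for single-index logit, probit, and Poisson outcomes, and for ReLU-network outcomes when the factors are equally strong.

**Outline.** Section 2 sets up the model and states the main results. Section 3 treats downstream tasks, Section 4 treats other outcomes, and Section 5 concludes. Proofs are in Appendix A.

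## 2 Model and Main Results

Consider the model

$$y=\alpha'z+u,\qquad x=\beta'z+v,\tag{2}$$

where $z\sim\mathcal N(0,\mathbb I_d)$, $u\sim\mathcal N(0,\sigma_u^2)$ and $v\sim\mathcal N(0,\Sigma_v)$ are independent. The parameters are known, with $\alpha\ne0$, $\sigma_u\ge0$, and $\Sigma_v$ positive definite. We assume that $\Psi\equiv\beta\Sigma_v^{-1}\beta'$ has rank $d$. After rotating the factors, $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_d)$. Define

$$\sigma_y^2\equiv\operatorname{Var}(y),\qquad \kappa\equiv\alpha'\Psi\alpha/\sigma_y^2 .$$

### 2.1 The Frontier and Linear Representations

**Definition 1 (Leakage and Frontier).** A *representation* of $x$ is a measurable function $T$ of $x$ and of an independent randomization, with values in a standard Borel space. Its *leakage* is $I(T;v)$. The *frontier* $F(\epsilon)$ is the supremum of $I(T;y)$ over representations with leakage at most $\epsilon$.

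A representation is *linear* if it is a linear function of $x$ plus independent Gaussian noise, possibly zero. Let $F^{\rm lin}$ be the frontier within this class. For

$$0<\epsilon\le\epsilon_0\equiv\tfrac12\log\big(1+\alpha'\Psi\alpha/\alpha'\Psi^2\alpha\big),$$

let $T_\epsilon$ be $\alpha'\beta\Sigma_v^{-1}x$ plus the Gaussian noise that makes its leakage equal to $\epsilon$.

**Proposition 1.** Let $0<\epsilon\le\epsilon_0$.

i) Every representation with leakage at most $\epsilon$ satisfies $\operatorname{Var}(\mathbb E[y|T])\le\kappa\sigma_y^2(1-e^{-2\epsilon})$, with equality for $T_\epsilon$.

ii) $F^{\rm lin}(\epsilon)=-\frac12\log\big(1-\kappa(1-e^{-2\epsilon})\big)$.

iii) If $\kappa\le1$, then $F(\epsilon)=F^{\rm lin}(\epsilon)$.

The proof, in Appendix A.1, uses standard Gaussian inequalities. The substantive case is $\kappa>1$.

### 2.2 A Reverse Data Processing Inequality

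Let $(X,Y,V)$ be jointly Gaussian vectors with $X\sim\mathcal N(0,\mathbb I_d)$. Choose coordinates so that $\operatorname{Var}(\mathbb E[X|V])=\operatorname{diag}(b_1,\dots,b_d)$, and assume $0<b_i<1$. Define

$$r_i\equiv\operatorname{arccosh}(1/b_i),\qquad \tau_i\equiv\tanh r_i,\qquad S_s\equiv\operatorname{diag}\big(\tau_i\tanh(sr_i/2)\big).$$

The matrices $S_s$ increase from $S_0=0$ to $S_1=\operatorname{Var}(X|V)$. The exponent is

$$\gamma\equiv\max\{s\in[0,1]:\ \operatorname{Var}(X|Y)\succeq S_s\}.\tag{3}$$

**Theorem 1.** Suppose $0<\gamma<1$. Fix $\delta>0$ such that $\gamma\le1-\delta$ and $\delta\le\gamma r_i\le1/\delta$ for all $i$. There is a constant $C$, depending only on $(d,\delta)$, such that the following holds for every $\epsilon\in(0,1)$, with $\Lambda\equiv2+\gamma\log(1/\epsilon)$.

i) Every representation $T$ of $X$ with $I(T;V)\le\epsilon$ satisfies
$$I(T;Y)\le\Lambda^C\epsilon^\gamma .$$

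ii) There is a nonstochastic $T=T(X)\in\{-1,1\}$ with $I(T;V)\le\epsilon$ and
$$I(T;Y)\ge\Lambda^{-C}\epsilon^\gamma,\qquad \mathbb E\big|\mathbb E[T|Y]-\mathbb E T\big|\ge\Lambda^{-C}\epsilon^{\gamma/2}.$$

The proof is in Appendix A.2. We make three comments.

First, only two boundary cases of (3) are excluded. If $\gamma=1$, ordinary data processing gives $I(T;Y)\le I(T;V)$. If $\gamma=0$, then $Y$ reveals a linear function of $X$ exactly, which does not occur in our application to (2).

Second, the representation in Part ii) is a derandomized coin toss whose bias is a Hermite function of $X$ of high degree. These functions are the singular functions of $g\mapsto\mathbb E[g(X)|V]$ when $g$ is normed by Lebesgue measure.

Third, the main difficulty in Part i) comes from rare values of $T$. If the conditional density of $X$ given $T$ were uniformly bounded relative to the prior, one could use the log-convexity method for backward parabolic equations (Agmon and Nirenberg (1967)). No such bound is available. We use instead the positivity of that density, tested against squares as in the theory of Christoffel functions (Szegő (1975)), together with a Harnack-type inequality.

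The closest earlier results are the following.

1. *Invariant representations.* Chechik and Tishby (2002) proposed trading information about a relevant variable against information about an irrelevant one. Zhao et al. (2022) bound the frontier for classification. They characterize it for regression, with both goals measured by variances of conditional means.

2. *Gaussian extremal inequalities.* The inequality of Liu and Viswanath (2007) gives Gaussian optimality for $I(T;Y)-\lambda I(T;V)$ when $\lambda\le1$. Theorem 1 concerns the opposite end, $\lambda\to\infty$. Belzig et al. (2024) study linear reverse data processing inequalities for quantum channels. Part ii) rules out a linear inequality here.

3. *The privacy funnel.* This is the boundary case $Y=X$. Asoodeh and Calmon (2020) evaluate its Gaussian version for additive Gaussian mechanisms. With general quantizers, the utility does not vanish with the leakage; see Ercan (2026).

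4. *Periodic and moment-matching constructions.* Ling et al. (2013) hide a Gaussian source by reducing it modulo a lattice. The scalar periodic bias $\sin(\omega X)$ gives the exponent $(1-a)/(1-b)$, which is strictly worse than (1). Wu and Verdú (2010) use Hermite moment matching to make a smoothed distribution nearly Gaussian.

To our knowledge, neither the exponent (3) nor a matching converse was known, even for $d=1$.

### 2.3 The Frontier in the Factor Model

In model (2), set $r_i=\operatorname{arccosh}(1+\psi_i)$.

**Proposition 2.**

i) Suppose $\kappa>1$. The equation
$$\sum_{i=1}^d\alpha_i^2\psi_i\,\frac{\cosh(\gamma r_i/2)}{\cosh((1-\gamma/2)r_i)}=\sigma_y^2\tag{4}$$
has a unique root $\gamma\in(0,1)$. With $\Lambda$ and $C$ as in Theorem 1,
$$\Lambda^{-C}\epsilon^\gamma\le F(\epsilon)\le\Lambda^C\epsilon^\gamma\qquad\text{for all }\epsilon\in(0,1).$$

ii) Fix $\alpha$ and $\sigma_u>0$, and suppose $\beta_k\Sigma_{v,k}^{-1}\beta_k'/k$ converges to a nonsingular matrix. Let $R^2\equiv\alpha'\alpha/\sigma_y^2$ and $\varrho\equiv R^2/(2-R^2)$. There is $C=C(d,R^2)$ such that, for every $\ell>0$,
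$$(2+\ell)^{-C}\varrho^\ell\le\liminf_{k\to\infty}F_k(k^{-\ell})\le\limsup_{k\to\infty}F_k(k^{-\ell})\le(2+\ell)^C\varrho^\ell .$$
For $\epsilon_k\in(0,1)$, we have $F_k(\epsilon_k)\to0$ if and only if $\log(1/\epsilon_k)/\log k\to\infty$.

The proof is in Appendix A.3. Together, Propositions 1 and 2 show that linear representations are optimal at small leakage *if and only if* $\kappa\le1$.

The difference in exponents can be large. Suppose $d=1$, $\psi_1=99$, and the covariates explain 80 percent of the variance of $y$. Then $\gamma\approx0.077$, while the linear exponent is one.

## 3 Downstream Tasks

A task consists of an action space and a loss $\mathcal L(y,a)$. Montiel Olea and Velez (2022) show that, without a leakage constraint, the single representation $\mathbb E[y|x]$ solves every task. We now impose the constraint.

**Definition 2 (Gain).** The *gain* of $T$ in a task is the smallest risk of a constant action minus the smallest risk of an action based on $T$. Let $\Delta(\epsilon)$ be the supremum of the gain over losses with values in $[0,1]$ and representations with leakage at most $\epsilon$.

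Under squared loss the gain is $\operatorname{Var}(\mathbb E[y|T])$. For density forecasts under logarithmic loss it is $I(T;y)$.

**Proposition 3.** Suppose $\kappa>1$, and let $\gamma$ solve (4).

i) $\Lambda^{-C}\epsilon^{\gamma/2}\le\Delta(\epsilon)\le\Lambda^C\epsilon^{\gamma/2}$ for all $\epsilon\in(0,1)$. Linear representations gain only $O(\epsilon^{1/2})$ in these tasks.

ii) Let $\epsilon\le\epsilon_0$. If $T$ is optimal for squared loss among representations with leakage at most $\epsilon$, then $I(T;y)=F^{\rm lin}(\epsilon)$.

By Part ii), a best representation for point forecasts obtains only a fraction $\epsilon^{1-\gamma+o(1)}$ of the available gain in density forecasts. For small $\epsilon$, therefore, no representation is optimal for both. The proof is in Appendix A.4.

## 4 Extensions

We keep the model for $x$ and let the outcome be nonlinear. Let the *index* $\zeta$ be either $z$ or $\alpha'z+u$. Let $y$ be any random variable that is independent of $(z,u,v)$ given $\zeta$. The choice $\zeta=z$ includes the neural-network outcomes of Montiel Olea and Velez (2022, Section 4).

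Let $\gamma_\zeta$ be the exponent (3) when $Y=\zeta$, $V=v$, and $X$ is the standardized weighted least squares estimator of $z$. Call the outcome *entire* if, for every event $\mathcal S$, the function $\mathbb P(y\in\mathcal S\mid\zeta=\cdot)$ agrees almost everywhere with an entire function bounded by $Ce^{C|\cdot|^2}$ for some $C$.

**Proposition 4.** Suppose $\gamma_\zeta<1$.

i) For every such outcome, $F(\epsilon)\le\Lambda^C\epsilon^{\gamma_\zeta}$.

ii) Suppose also that $\zeta$ is scalar or that $\Psi$ is a multiple of $\mathbb I_d$. If the outcome is not entire, then
$$\liminf_{\epsilon\to0}\frac{\log F(\epsilon)}{\log\epsilon}=\gamma_\zeta .$$

The proof is in Appendix A.5. None of the following outcomes is entire.

1. *Probit*, $y=\mathbf 1\{\alpha'z+u>0\}$, because the link jumps.
2. *Logit and Poisson regression* on $\zeta=\alpha'z$. The logistic function has poles, and $\exp(-e^\zeta)$ grows too fast.
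3. *ReLU networks*, $y=\Omega(z)+{}$Gaussian noise with $\Omega$ not affine, because the link has kinks.

Probit and logit behave very differently. With strong factors, (4) gives an exponent of order $1/\log k$ for probit. For logit it applies with $\sigma_u=0$ and gives order $1/(k\log k)$.

## 5 Conclusion

We determined, up to logarithmic factors, the information that a nearly invariant representation can retain in a Gaussian factor model. Linear representations are optimal at small leakage exactly when $\kappa\le1$. Otherwise the frontier follows a power law with exponent (4), and one bit attains it. We have not determined the logarithmic factors, the frontier at moderate leakage, or the effect of estimating the loadings.

## A Proofs of Main Results

Write the weighted least squares estimator as $z^*\equiv\Psi^{-1}\beta\Sigma_v^{-1}x=z+v^*$, where $v^*\sim\mathcal N(0,\Psi^{-1})$. The residual $v^\perp\equiv x-\beta'z^*=v-\beta'v^*$ is uncorrelated with $(z,u,v^*)$, and hence independent of it.

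### A.1 Proof of Proposition 1

**Part i):** Let $n\equiv\alpha'\Psi v^*$. It is a function of $v$ with variance $\kappa\sigma_y^2$, and

$$\mathbb E[n|x]=\alpha'\Psi(\mathbb I_d+\Psi)^{-1}z^*=\mathbb E[y|x].$$

Hence $\hat n\equiv\mathbb E[n|T]=\mathbb E[y|T]$. Writing $\operatorname{ent}$ for differential entropy,

$$\epsilon\ge I(T;v)\ge I(T;n)\ge\operatorname{ent}(n)-\operatorname{ent}(n-\hat n)\ge\tfrac12\log\frac{\operatorname{Var}(n)}{\operatorname{Var}(n)-\operatorname{Var}(\hat n)}.\tag{5}$$

This gives the bound. Since $T_\epsilon=n+\alpha'\Psi z+\text{noise}$, its leakage can be tuned to any value in $(0,\epsilon_0]$, and it gives equality throughout (5).

**Part ii):** For linear $T$, we have $I(T;y)=-\frac12\log(1-\operatorname{Var}(\hat n)/\sigma_y^2)$. Apply Part i).

**Part iii):** Let $N\sim\mathcal N(0,(1-\kappa)\sigma_y^2)$ be independent of everything else. The pairs $(x,n+N)$ and $(x,y)$ have the same law, so $I(T;y)=I(T;n+N)$. The entropy power inequality (Cover and Thomas (2006)) and Jensen's inequality give

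$$e^{2\operatorname{ent}(n+N|T)}\ge e^{2\operatorname{ent}(n|T)}+e^{2\operatorname{ent}(N)}\ge2\pi e\,\sigma_y^2(\kappa e^{-2\epsilon}+1-\kappa).$$

Thus $I(T;y)\le F^{\rm lin}(\epsilon)$. ∎

### A.2 Proof of Theorem 1

**Notation.** Here and in Appendix A.6, $x$ denotes a point of $\mathbb R^d$. Put

$$s=\gamma,\qquad t_i=sr_i/2,\qquad a_i=1-\tau_i\tanh t_i,\qquad \bar r=\textstyle\sum_ir_i .$$

Constants $c,C>0$ depend only on $(d,\delta)$, and $A\lesssim B$ means $A\le\Lambda^CB$. Since $\Lambda\ge2$, this notation absorbs constants. By the choice of $\delta$, the numbers $\tau_i$, $a_i$, $1-a_i$ and $1-b_i$ are at least $c$, and $e^{s\bar r}\le C$. The $b_i$ may be arbitrarily small.

Let $h_n$ be the orthonormal Hermite functions on $\mathbb R$, with $h_0(w)=\pi^{-1/4}e^{-w^2/2}$. They satisfy $|h_n|\le1$ (Indritz (1961)) and

$$wh_n=\sqrt{\tfrac n2}\,h_{n-1}+\sqrt{\tfrac{n+1}2}\,h_{n+1},\qquad h_n'=\sqrt{\tfrac n2}\,h_{n-1}-\sqrt{\tfrac{n+1}2}\,h_{n+1}.\tag{6}$$

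For $j\in\mathbb N_0^d$ and $\sigma\ge0$, define

$$H_j(x)=\prod_i\tau_i^{-1/4}h_{j_i}(x_i/\sqrt{\tau_i}),\qquad \lambda_j=\sum_ij_ir_i,\qquad Q_\sigma(x)=\sum_i\frac{x_i^2}{2\tau_i}\tanh\frac{\sigma r_i}2 .$$

The $H_j$ form an orthonormal basis for the Lebesgue inner product $\langle\cdot,\cdot\rangle$, whose norm we write as $\|\cdot\|$. If $\lambda_j\le\log(1/\epsilon)+3\bar r$, then every $j_i\le C\Lambda$. The number of such $j$ is therefore $\lesssim1$.

Let $\phi_S$ be the $\mathcal N(0,S)$ density, and $\phi=\phi_{\mathbb I_d}$. For $\rho\in\{s,1\}$, define

$$K_\rho g=g*\phi_{S_\rho},\qquad \nu_\rho=\mathcal N(0,\mathbb I_d-S_\rho),\qquad [g]_\rho^2=\sum_je^{-\rho\lambda_j}\langle g,H_j\rangle^2 .$$

Finally, let $\mathbb B=\{x:|x|^2\le4\Lambda\}$ and $\Phi(w)=\min(w^2,|w|)$. Note that $\Phi(w+w')\le4\Phi(w)+4\Phi(w')$.

**Part i).**

*Step 1: Reduction to a pathwise bound.* Mutual information is a supremum over finite quantizations of $T$, and quantizing does not increase leakage. We may therefore assume that $T$ takes finitely many values. Let $f$ be the density of $X$ given $T$ with respect to $\mathcal N(0,\mathbb I_d)$. It is a random, bounded, nonnegative function with $\int f\phi=1$ and $\mathbb Ef(x)=1$. Put $g=f-1$.

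Since $\operatorname{Var}(X|Y)\succeq S_s$, we can realize $X$ as $\mathbb E[X|Y]+G+G'$, with independent Gaussian terms and $\operatorname{Var}(G')=S_s$. By data processing, replacing $Y$ by $\mathbb E[X|Y]+G$ can only increase $I(T;Y)$. The new variable has law $\nu_s$, and its density given $T$ with respect to $\nu_s$ is $K_sf$. With $\operatorname{kl}(w)=(1+w)\log(1+w)-w$, we obtain

$$I(T;Y)\le\mathbb E\int\operatorname{kl}(K_sg)\,d\nu_s,\qquad I(T;V)=\mathbb E\int\operatorname{kl}(K_1g)\,d\nu_1 .$$

We have $\Phi(w)/3\le\operatorname{kl}(w)\le w^2$ for $w\ge-1$, and $\operatorname{kl}(w)\le2w\log(1+w)$ for $w\ge1$. Moreover,

$$K_sf(m)\le\sup_x\phi_{S_s}(x-m)/\phi(x)\le Ce^{C|m|^2}.$$

Hence $\operatorname{kl}(K_sg(m))\le C(1+|m|^2)\Phi(K_sg(m))$. For each $m$ we have $\mathbb E\,\Phi(K_sg(m))\le2$, and

$$\int_{\mathbb B^c}(1+|m|^2)\,d\nu_s\le e^{-\Lambda}\,\mathbb E\big[(1+|X|^2)e^{|X|^2/4}\big]\le C\epsilon^s .$$

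It thus suffices to show that $\mathbb E\int_{\mathbb B}\Phi(K_sg)\,d\nu_s\lesssim\epsilon^s$.

Define random variables $L$ and $Z$ by

$$e^{-L}=\max\Big\{\epsilon,\ \tfrac12\int\Phi(K_1g)\,d\nu_1\Big\},\qquad Z=\int_{\mathbb B}(f+1)\,dx .$$

Since $\int|K_1g|\,d\nu_1\le2$, we have $0\le L\le\log(1/\epsilon)$. Also $\mathbb Ee^{-L}\le3\epsilon$, $Z\ge c$ and $\mathbb EZ\lesssim1$. We will prove that, for every realization of $T$,

$$\int_{\mathbb B}\Phi(K_sg)\,d\nu_s\lesssim e^{-sL}Z^{1-s}+\int_{\mathbb B^c}(f+1)\phi\,dx .\tag{7}$$

Taking expectations then finishes Part i), by Hölder's inequality and $\mathbb P(X\notin\mathbb B)\le C\epsilon^s$.

The left side of (7) is at most 2, so (7) holds if $L\le3\bar r$. From now on, $L_0\equiv L-2\bar r>0$. Note that $e^{-sL_0}\le Ce^{-sL}$.

*Step 2: Low Hermite coefficients.* Polarizing the identity in Lemma 1(c) gives

$$\int K_1g\;K_1H_j\,d\nu_1=c_*^2e^{-\lambda_j}\langle g,H_j\rangle .$$

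This extends from square-integrable $g$ to our bounded $g$ by dominated convergence. Split the integral according to whether $|K_1g|\le1$. On that set, use Cauchy–Schwarz and $\|K_1H_j\|_{L^2(\nu_1)}\le e^{-\lambda_j/2}$. On its complement, use $|K_1H_j|\le C$. The integral is at most $C(e^{-(L+\lambda_j)/2}+e^{-L})$ in absolute value. Therefore

$$|\langle g,H_j\rangle|\le Ce^{(\lambda_j-L)/2}\qquad\text{whenever }\lambda_j\le L.\tag{8}$$

*Step 3: Positivity.* Define

$$\mathcal E(x)=\min_{\sigma\ge0}\exp\big(\sigma L_0/2-Q_\sigma(x)\big).$$

The exponent is convex in $\sigma$ and has a unique minimizer $\sigma(x)$. Put $\theta_i=\sigma(x)r_i/2$ and $n_i=x_i^2/(2\tau_i\cosh^2\theta_i)$. The first-order condition is

$$\sum_in_ir_i\le L_0,\qquad\text{with equality if }\sigma(x)>0.\tag{9}$$

By the definition of $n_i$, the point $\theta_i$ minimizes the convex function $\theta\mapsto n_i\theta-(x_i^2/2\tau_i)\tanh\theta$ on $[0,\infty)$. In the notation of Lemma 2, it follows that $\mathcal E(x)=\prod_iE_{n_i}(x_i/\sqrt{\tau_i})$.

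Let $l_i=\lceil n_i/2\rceil$, so that $\sum_i2l_ir_i\le L$. Since $E_{n_i}(w)\le E_{2l_i}(w)=E_{l_i}(w/\sqrt2)^2$, Lemma 2 gives

$$\mathcal E(x)\lesssim W(x)\equiv\sum_{p:\,2\lambda_p\le L}H_p(x/\sqrt2)^2 .$$

The function $H_p(x/\sqrt2)^2$ is $H_0(x)$ times a polynomial of degree $2p_i$ in each $x_i$. Hence $W$ lies in the span of $\{H_j:\lambda_j\le L\}$. Also $\int W\lesssim1$ and $\|W\|\lesssim1$. By (8), $|\int gW|\lesssim1$. Since $f+1=g+2$ is nonnegative,

$$\int(f+1)\,\mathcal E\,dx\lesssim\int(g+2)\,W\,dx\lesssim1.\tag{10}$$

*Step 4: The inner region.* For $\rho\in\{s,1\}$, let $N_\rho=\{x:\sigma(x)\le\rho\}$, which is a bounded ellipsoid. We claim that

$$[g\mathbf 1_{N_\rho}]_\rho^2\lesssim e^{-\rho L_0}.\tag{11}$$

If $x\notin N_\rho$, Lemma 1(a) with $\sigma=\sigma(x)>\rho$ gives

$$\sum_{\lambda_j\le L_0}e^{-\rho\lambda_j}H_j(x)^2\le e^{(\sigma-\rho)L_0}\sum_je^{-\sigma\lambda_j}H_j(x)^2\le Ce^{-\rho L_0}\mathcal E(x)^2 .$$

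If $x\in N_\rho$, take $\sigma=\max\{\sigma(x),s/\Lambda\}\le\rho$. Then $\sigma L_0\le\sigma(x)L_0+1$ and $Q_\sigma\ge Q_{\sigma(x)}$. The prefactor in Lemma 1(a) is $\lesssim1$, so

$$\sum_{\lambda_j>L_0}e^{-\rho\lambda_j}H_j(x)^2\le e^{(\sigma-\rho)L_0}\sum_je^{-\sigma\lambda_j}H_j(x)^2\lesssim e^{-\rho L_0}\mathcal E(x)^2 .$$

Write the $j$th coefficient of $g\mathbf 1_{N_\rho}$ as $\int_{N_\rho}gH_j$ if $\lambda_j>L_0$, and as $\langle g,H_j\rangle-\int_{N_\rho^c}gH_j$ if $\lambda_j\le L_0$. By Minkowski's integral inequality, the last two displays, and (10), the two families of integrals contribute $\lesssim e^{-\rho L_0}$ to the left side of (11). By (8), the remaining terms contribute at most

$$C\sum_{\lambda_j\le L_0}e^{(1-\rho)\lambda_j-L}\lesssim e^{-\rho L_0}.$$

This proves (11). Taking $\rho=s$ and using Lemma 1(c),

$$\int\Phi\big(K_s(g\mathbf 1_{N_s})\big)\,d\nu_s\lesssim e^{-sL}.\tag{12}$$

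*Step 5: The middle region.* We claim that, for $x\in N_1\setminus N_s$,

$$\exp\Big(-\sum_i\frac{x_i^2}{2(1+a_i)}\Big)\le e^{-sL_0/2}\,\mathcal E(x)^{(1+s)/2}.\tag{13}$$

Here (9) holds with equality and $t_i\le\theta_i\le r_i/2$. Substitute $L_0=\sum_in_ir_i$, take logarithms, and compare the coefficients of $x_i^2/(2\tau_i)$. Dropping the index $i$, it suffices to show that

$$\chi(\theta)\equiv\frac t{\cosh^2\theta}+\frac{1+s}2\Big(\tanh\theta-\frac\theta{\cosh^2\theta}\Big)\le\frac\tau{1+a}\qquad\text{on }[t,r/2].$$

The derivative $\chi'(\theta)$ has the sign of $(1+s)\theta/2-t$, so the maximum is at an endpoint. By Lemma 3, together with $t/\cosh^2t\le\tanh t$ and $t\le(1+s)r/4$,

$$\chi(t)\le\tanh t\le\frac\tau{1+a},\qquad \chi(r/2)\le\frac{1+s}2\tanh\frac r2=\frac{(1+s)\tau}{2(1+b)}\le\frac\tau{1+a}.$$

This proves (13).

Let $g_{\rm mid}=g\mathbf 1_{\mathbb B\cap(N_1\setminus N_s)}$. Lemma 1(d), (13), Hölder's inequality and (10) give

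$$\int\Phi(K_sg_{\rm mid})\,d\nu_s\le Ce^{-sL_0}\Big(\int_{\mathbb B}(f+1)\,\mathcal E^{(1+s)/2}dx\Big)^2\lesssim e^{-sL}Z^{1-s}.\tag{14}$$

*Step 6: The outer region.* If $x\notin N_1$, the function $\sigma L_0/2-Q_\sigma(x)$ vanishes at $\sigma=0$ and decreases on $[0,1]$. Hence $Q_1(x)\ge L_0/2$. By Lemma 1(d) and polar coordinates,

$$\|K_1\mathbf 1_{N_1^c}\|_{L^2(\nu_1)}^2\le C\Big(\int_{Q_1\ge L_0/2}e^{-Q_1}dx\Big)^2\le C(1+L)^de^{-L_0}.$$

Next,

$$0\le(f+1)\mathbf 1_{N_1^c}=g-g\mathbf 1_{N_1}+2\cdot\mathbf 1_{N_1^c}.$$

The three terms on the right are controlled, respectively, by the definition of $L$, by (11) with $\rho=1$, and by the preceding bound. Therefore

$$J\equiv\int\Phi\big(K_1((f+1)\mathbf 1_{N_1^c})\big)\,d\nu_1\lesssim(1+L)^de^{-L_0}.$$

Since $(1+L)^s\le1+sL\le\Lambda$, we have $J^s\lesssim e^{-sL}$. Let $g_{\rm out}=g\mathbf 1_{\mathbb B\setminus N_1}$. Applying Lemma 4 to $|g_{\rm out}|\le(f+1)\mathbf 1_{N_1^c}$,

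$$\int_{\mathbb B}\Phi(K_sg_{\rm out})\,d\nu_s\lesssim J^sZ^{1-s}\lesssim e^{-sL}Z^{1-s}.\tag{15}$$

The remaining piece of $g$ is $g\mathbf 1_{\mathbb B^c\setminus N_s}$. Because $\Phi(w)\le|w|$, it contributes at most $\int_{\mathbb B^c}(f+1)\phi\,dx$. Together with (12), (14) and (15), this proves (7).

**Part ii).**

*Step 1: Choice of a Hermite function.* Let $\Sigma=\operatorname{Var}(X|Y)$ and $G\sim\mathcal N(0,\Sigma-S_s)$. By Lemma 1(b), $\mathbb E[H_j(X)|Y]=g_j(\mathbb E[X|Y])$, where

$$g_j(m)=c_se^{-s\lambda_j/2}\,\mathbb E\big[e^{q_s(m+G)}H_j(D_s(m+G))\big].\tag{16}$$

Since $\operatorname{Var}(G)\preceq\mathbb I_d-S_s$, the bound on $q_s$ in Lemma 1(b) gives

$$\mathbb E\big[(1+|G|)e^{q_s(m+G)}\big]\le C\qquad\text{for }|m|\le1.\tag{17}$$

Define the linear functional $\xi(P)=\mathbb E[e^{q_s(G)}P(D_sG)]$, and let $\xi_j=\xi(H_j)$. Then $\xi_0\ge\mathbb EH_0(D_sG)\ge c$.

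Because $s<1$ is maximal in (3), the matrix $\Sigma-S_s$ is singular. Hence $\omega'D_sG=0$ almost surely for some unit vector $\omega$. If $M$ denotes multiplication by $\omega'x$, then $\xi(MH_j)=0$ for every $j$.

Put $\bar\lambda=\log(1/\epsilon)+2\bar r$, and define

$$P=\sum_{\lambda_j\le\bar\lambda}\xi_jH_j,\qquad \xi^*=\max\{|\xi_j|:\ \log(1/\epsilon)<\lambda_j\le\bar\lambda\}.$$

By (6), $MH_j$ is a combination of functions $H_l$ with $|\lambda_l-\lambda_j|\le\bar r$. If $\lambda_j\le\bar\lambda-\bar r$, then $\langle MP,H_j\rangle=\xi(MH_j)=0$. The coefficient also vanishes if $\lambda_j>\bar\lambda+\bar r$. In the remaining cases it is $\lesssim\xi^*$ in absolute value. Thus $\|MP\|\lesssim\xi^*$.

Also by (6), the directional derivative satisfies $\|\partial_\omega P\|\lesssim\|P\|$. Integration by parts, as in Heisenberg's inequality, gives

$$\|P\|^2=-2\langle MP,\partial_\omega P\rangle\lesssim\xi^*\|P\|.$$

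Since $\|P\|\ge\xi_0\ge c$, we conclude that $\xi^*\gtrsim1$. Fix $j$ attaining $\xi^*$. Then $e^{-\lambda_j}<\epsilon$ and $|g_j(0)|\gtrsim\epsilon^{s/2}$.

*Step 2: Information about $Y$.* By (6), (16) and (17), $|\nabla g_j(m)|\lesssim\epsilon^{s/2}$ for $|m|\le1$. Hence $|g_j|\ge|g_j(0)|/2$ on a ball of radius $\Lambda^{-C}$ around zero. The vector $\mathbb E[X|Y]$ has covariance at most $\mathbb I_d$, so it falls in this ball with probability $\gtrsim1$. Thus

$$\mathbb E\big|\mathbb E[H_j(X)|Y]\big|\gtrsim\epsilon^{s/2}.$$

By Lemma 1(c), $\mathbb E(\mathbb E[H_j(X)|V])^2<\epsilon$. In particular,

$$|\mathbb EH_j(X)|\le\epsilon^{1/2}\le\epsilon^{s/2}e^{-\delta(\Lambda-2)/2}.$$

Therefore, when $\Lambda\ge\Lambda_0(d,\delta)$, the function $h(x)=\prod_ih_{j_i}(x_i/\sqrt{\tau_i})\in[-1,1]$ satisfies

$$\mathbb E\big(\mathbb E[h(X)|V]\big)^2<\epsilon,\qquad \mathbb E\big|\mathbb E[h(X)|Y]-\mathbb Eh(X)\big|\gtrsim\epsilon^{s/2}.\tag{18}$$

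When $\Lambda<\Lambda_0$, use the function built for the smaller $\epsilon$ at which $\Lambda=\Lambda_0$.

*Step 3: One nonstochastic bit.* Set $T_N(x)=1$ if the fractional part of $Nx_1$ is below $(1+h(x))/2$, and $T_N(x)=-1$ otherwise. Since $h$ is uniformly continuous, the integrals of $T_N$ over boxes converge to those of $h$ as $N\to\infty$. The same then holds against every integrable function.

Thus $\mathbb E[T_N(X)|V]$ and $\mathbb E[T_N(X)|Y]$ converge pointwise to the corresponding conditional means of $h(X)$. By dominated convergence, (18) holds for $T=T_N(X)$ with $N$ large. Finally,

$$I(T;V)\le\mathbb E\big(\mathbb E[T|V]\big)^2,\qquad I(T;Y)\ge\tfrac12\big(\mathbb E|\mathbb E[T|Y]-\mathbb ET|\big)^2 .$$

The first inequality bounds the Kullback–Leibler divergence from a fair coin by the $\chi^2$ divergence. The second is Pinsker's inequality. ∎

### A.3 Proof of Proposition 2

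**Part i):** Take $X=(\mathbb I_d+\Psi^{-1})^{-1/2}z^*$, $Y=y$ and $V=v^*$. Any representation of $x$ is a representation of $X$ that uses $v^\perp$ as extra randomization, and $I(T;v^*)\le I(T;v)$. Conversely, if $T$ uses only $X$ and fresh randomization, then $I(T;v)=I(T;v^*)$. Hence $F$ is the frontier for $(X,Y,V)$.

Here $b_i=1/(1+\psi_i)$ and $\operatorname{Var}(X|Y)=\mathbb I_d-\eta\eta'$, where $\eta_i^2=\alpha_i^2\psi_i/(\sigma_y^2\cosh r_i)$. The $i$th diagonal entry of $\mathbb I_d-S_s$ is

$$\frac{\cosh((1-s/2)r_i)}{\cosh r_i\,\cosh(sr_i/2)}.$$

The condition $\eta\eta'\preceq\mathbb I_d-S_s$ is equivalent to $\eta'(\mathbb I_d-S_s)^{-1}\eta\le1$. This reads $\Gamma(s)\le\sigma_y^2$, where $\Gamma$ is the left side of (4). The function $\Gamma$ is continuous and strictly increasing on $[0,1]$, with

$$\Gamma(0)=\operatorname{Var}(\mathbb E[y|x])<\sigma_y^2<\kappa\sigma_y^2=\Gamma(1).$$

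So (3) is the unique root of (4), and Theorem 1 applies.

**Part ii):** We have $r_i=\log k+O(1)$. For each fixed $w>0$, it follows that $\Gamma_k(w/\log k)\to\alpha'\alpha(1+e^w)/2$. By monotonicity, $\gamma_k\log k\to\log(1/\varrho)$.

Thus $\gamma_k\to0$ and $\gamma_kr_i\to\log(1/\varrho)$, so one $\delta=\delta(R^2)$ works for all large $k$. At $\epsilon=k^{-\ell}$, we have $\epsilon^{\gamma_k}\to\varrho^\ell$ and $\Lambda\to2+\ell\log(1/\varrho)$. This gives the first claim. The bounds in Part i) equal $\Lambda^{\pm C}e^{2-\Lambda}$, so $F_k(\epsilon_k)\to0$ exactly when $\Lambda\to\infty$. This gives the second. ∎

### A.4 Proof of Proposition 3

**Part i):** For a loss in $[0,1]$, the gain is at most the total variation distance between the law of $(y,T)$ and the product of its marginals. Pinsker's inequality bounds this by $\sqrt{I(T;y)/2}$. Propositions 1 and 2 give both upper bounds.

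For the lower bound, take $T$ from Part ii) of Theorem 1. Let $\varsigma(y)$ be the sign of $\mathbb E[T|y]-\mathbb ET$. For actions $a\in\{-1,1\}$, define

$$\mathcal L(y,a)=\tfrac12-\tfrac a4\big(\varsigma(y)-\mathbb E\varsigma(y)\big)\in[0,1].$$

Both constant actions have risk $1/2$. The action $a=T$ has risk $\frac12-\frac14\mathbb E|\mathbb E[T|y]-\mathbb ET|$.

**Part ii):** An optimal $T$ gives equality throughout (5). Hence $T\perp v\mid n$, and $n-\hat n$ is Gaussian, independent of $T$, with variance $e^{-2\epsilon}\operatorname{Var}(n)$. Dividing characteristic functions shows that $\hat n$ is Gaussian too. The conditional law of $v^*$ given $T$, viewed as a random measure, therefore has the same distribution for every optimal $T$.

Now $v^*$ equals $(\mathbb I_d+\Psi)^{-1}z^*$ plus Gaussian noise independent of $(z^*,T)$. By characteristic functions, the conditional law of $v^*$ determines that of $z^*$, which in turn determines that of $y$. So $I(T;y)=I(T_\epsilon;y)=F^{\rm lin}(\epsilon)$. ∎

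### A.5 Proof of Proposition 4

**Part i):** Data processing gives $I(T;y)\le I(T;\zeta)$. The matrix $\Sigma\equiv\operatorname{Var}(X|\zeta)$ is nonsingular, so $\gamma_\zeta>0$. Apply Theorem 1 after the reduction in Appendix A.3.

**Part ii):** Write $\gamma=\gamma_\zeta$. If the claim fails, Part i) implies that $F(\epsilon)\le\epsilon^s$ for some $s\in(\gamma,1)$ and all small $\epsilon$. We show that the outcome is then entire.

Fix an event $\mathcal S$, and let

$$g(x)=\big(\mathbb P(y\in\mathcal S|X=x)-\mathbb P(y\in\mathcal S)\big)\phi(x).$$

A sign $T$ with conditional mean $\prod_ih_{j_i}(X_i/\sqrt{\tau_i})$ has leakage at most $e^{-\lambda_j}$, as in Appendix A.2. Pinsker's inequality gives $\langle g,H_j\rangle=O(e^{-s\lambda_j/2})$.

Fix $\sigma\in(\gamma,s)$. The $h_n$ are eigenfunctions of the Fourier transform, so $|\hat H_j(\omega)|$ is a fixed multiple of $|H_j(\tau_1\omega_1,\dots,\tau_d\omega_d)|$. Cauchy–Schwarz and Lemma 1(a) give

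$$\hat g(\omega)=O\big(e^{-\omega'S_\sigma\omega/2}\big).$$

Standardize $\zeta$. Write $X=A\zeta+G$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $(\zeta,y)$. Let $p$ be $\mathbb P(y\in\mathcal S|\zeta=\cdot)-\mathbb P(y\in\mathcal S)$ times the density of $\zeta$. Then $\hat g(\omega)=e^{-\omega'\Sigma\omega/2}\hat p(A'\omega)$. For $\omega$ in the nontrivial subspace $\mathcal K=\ker(\Sigma-S_\gamma)$, this yields

$$\hat p(A'\omega)=O\big(e^{-\omega'(S_\sigma-S_\gamma)\omega/2}\big).$$

On $\mathcal K$ we have $AA'\omega=(\mathbb I_d-S_\gamma)\omega$, so $A'$ is injective there. It is also onto: either $\zeta$ is scalar, or $\zeta=z$ with $\Psi\propto\mathbb I_d$ and $\mathcal K=\mathbb R^d$.

Since $S_\sigma\succ S_\gamma$, the function $\hat p$ has Gaussian decay. By Fourier inversion, $p$ agrees almost everywhere with an entire function bounded by $Ce^{C|\cdot|^2}$. Dividing by the Gaussian density preserves this property, so the outcome is entire. ∎

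### A.6 Technical Lemmas

We use the notation of Appendix A.2.

**Lemma 1.** Let $\sigma>0$ and $\rho\in\{s,1\}$.

(a) $\sum_je^{-\sigma\lambda_j}H_j(x)^2=e^{-2Q_\sigma(x)}\prod_i\big(\pi\tau_i(1-e^{-2\sigma r_i})\big)^{-1/2}$.

(b) $K_\rho H_j(m)=c_\rho e^{-\rho\lambda_j/2}e^{q_\rho(m)}H_j(D_\rho m)$, where $c_\rho\in[2^{-d/2},1]$, $D_\rho=\operatorname{diag}(\cosh(\rho r_i/2))$, and
$$0\le q_\rho(m)\equiv\sum_i\frac{m_i^2\sinh(\rho r_i)}{4\tau_i}\le\tfrac14m'(\mathbb I_d-S_\rho)^{-1}m .$$

(c) For square-integrable $g$, $\|K_\rho g\|_{L^2(\nu_\rho)}\le[g]_\rho$. Moreover, $\|K_1g\|_{L^2(\nu_1)}=c_*[g]_1$ for a constant $c_*\in[c,1]$.

(d) For bounded $g$, $\|K_\rho g\|_{L^2(\nu_\rho)}\le C\int|g(x)|\,e^{-x'(2\mathbb I_d-S_\rho)^{-1}x/2}dx$. For $\rho=1$, the exponent equals $-Q_1(x)$.

*Proof.* Mehler's formula (Szegő (1975)) states that, for $t>0$,

$$\sum_ne^{-tn}h_n(w)h_n(\tilde w)=\frac1{\sqrt{\pi(1-e^{-2t})}}\exp\Big(-\frac{(w-\tilde w/\cosh t)^2}{2\tanh t}-\frac{\tilde w^2\tanh t}2\Big).$$

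Setting $\tilde w=w$ and $t=\sigma r_i$ gives (a). Integrating against $h_n(w)$ with $t=\rho r_i/2$ gives (b), with $c_\rho^2=\prod_i(1+e^{-\rho r_i})/2$. The upper bound on $q_\rho$ is the first inequality of Lemma 3, and it is an equality for $\rho=1$.

For (c), it suffices by density to treat finite combinations of the $H_j$. By (b), the density of $\nu_\rho$ times $e^{2q_\rho}$ is at most $\det(2\pi(\mathbb I_d-S_\rho))^{-1/2}$. Changing variables to $D_\rho m$ gives

$$\|K_\rho g\|_{L^2(\nu_\rho)}^2\le c_\rho^2\det\big(2\pi(\mathbb I_d-S_\rho)D_\rho^2\big)^{-1/2}[g]_\rho^2,$$

with equality for $\rho=1$. The diagonal entries of $(\mathbb I_d-S_\rho)D_\rho^2$ are at least $1/2$, because $(1-\tanh t)\cosh^2t\ge1/2$. For $\rho=1$ they equal $(1+b_i)/2\le1$.

Part (d) follows from Minkowski's integral inequality and

$$\int\phi_{1-a}(w-m)^2\phi_a(m)\,dm=\frac{e^{-w^2/(1+a)}}{2\pi\sqrt{1-a^2}}.$$

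The last assertion uses $\tanh(r_i/2)=\tau_i/(1+b_i)$. ∎

The next lemma is a nonasymptotic form of the classical Plancherel–Rotach estimates.

**Lemma 2.** For real $n\ge0$, let $E_n(w)=\inf_{\theta\ge0}\exp(n\theta-\frac{w^2}2\tanh\theta)$. There is an absolute constant $C$ such that, for every integer $l\ge0$ and every real $w$,

$$E_l(w)^2\le C(1+l)\max_{p\le l}h_p(w)^2 .$$

*Proof.* By symmetry, take $w\ge0$. The case $l=0$ is immediate, since $E_0(w)=e^{-w^2/2}$. For $0<n\le w^2/2$, the infimum is attained at $\vartheta_n=\operatorname{arccosh}(w/\sqrt{2n})$, which decreases in $n$. The envelope theorem gives

$$\log E_l(w)=-w^2/2+\int_0^l\vartheta_n\,dn\qquad\text{for }l\le w^2/2 .$$

Suppose $1\le l\le w^2/2$. By (6), the ratios $\rho_p=\sqrt{p/2}\,h_p(w)/h_{p-1}(w)$ satisfy $\rho_1=w$ and $\rho_{p+1}=w-p/(2\rho_p)$. The numbers

$$\mu_p=\sqrt{p/2}\,e^{\vartheta_p}=\big(w+\sqrt{w^2-2p}\big)/2$$

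decrease in $p$ and satisfy $\mu_p=w-p/(2\mu_p)$. Induction gives $\rho_p\ge\mu_p$ for $p\le l$. Hence $h_p(w)\ge e^{\vartheta_p}h_{p-1}(w)$, and

$$\log\frac{h_l(w)}{h_0(w)}\ge\sum_{p=1}^l\vartheta_p\ge\int_0^l\vartheta_n\,dn-\int_0^1(\vartheta_n-\vartheta_l)\,dn .$$

Since $\vartheta_n-\vartheta_l\le\log(2\sqrt{l/n})$, the last integral is at most $\log(2\sqrt{el})$. This proves the claim for $l\le w^2/2$.

If $l>w^2/2$, apply that case to $p=\lfloor w^2/2\rfloor$. Since $\theta\ge\tanh\theta$, we have $E_p(w)\ge e^{-1}\ge e^{-1}E_l(w)$. ∎

**Lemma 3.** Let $r>0$, $0<s\le1$, $t=sr/2$, $\tau=\tanh r$, $b=1/\cosh r$ and $a=1-\tau\tanh t$. Then

$$a\sinh2t\le\tau,\qquad(1+a)\tanh t\le\tau,\qquad(1+s)(1+a)\le2(1+b).$$

All three are equalities at $s=1$.

*Proof.* Each of the first two inequalities rearranges to $\tanh2t\le\tanh r$.

For the third, let $w=\tanh(r/2)=\tau/(1+b)$. Since $a-b=\tau(w-\tanh t)$, the claim is equivalent to

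$$w(w-\tanh t)\le\frac{1-s}{1+s}.$$

The function $\coth\theta-1/\theta$ is increasing, so $\coth t\le1/w+(1-s)/t$. Therefore

$$w(w-\tanh t)\le\frac{(1-s)w^3}{s\operatorname{artanh}w+(1-s)w}.$$

The denominator is at least $(1+s)w^3$, because $w\ge w^3$ and $\operatorname{artanh}w\ge2w^3$ on $[0,1)$.

To check the last inequality, note that the difference $\operatorname{artanh}w-2w^3$ vanishes at zero, diverges at one, and has derivative $(1-w^2)^{-1}-6w^2$. Its only interior local minimum is at $w_0^2=(3+\sqrt3)/6$. There $0.888<w_0<8/9$, so $\operatorname{artanh}w_0>1.41>2w_0^3$. ∎

The last lemma compares two Gaussian smoothings of a nonnegative function, in the spirit of the Harnack inequality of Li and Yau (1986).

**Lemma 4.** For every integrable $g\ge0$,

$$\int_{\mathbb B}\Phi(K_sg)\,d\nu_s\lesssim\Big(\int\Phi(K_1g)\,d\nu_1\Big)^s\Big(\int g\,dx\Big)^{1-s}.$$

*Proof.* Work first in one coordinate and drop its index. For $q\in\{1,2\}$, let $p=sq+1-s\in[1,2]$ and

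$$\Delta_q=\frac{1-b}{sq}-\frac{1-a}p .$$

This is positive, because $sq<p$ and $b<a$. We have $s\Delta_1+b=1-s+sa\in[sa,1]$. By Lemma 3,

$$\frac{1+b}2\ge\frac{(1+s)(1+a)}4\ge\frac{s(1+sa)}{1+s},$$

which rearranges to $s\Delta_2+b\ge sa$.

Let $\Delta_*=\min(\Delta_1,\Delta_2)$ and $\mu=b/(s\Delta_*+b)$. Then $\mu\ge b$. For $\tilde m=\mu m$ and both values of $q$,

$$\frac{(m-\tilde m)^2}{\Delta_q}+\frac{s\tilde m^2}b\le\frac{sm^2}{s\Delta_*+b}\le\frac{m^2}a .$$

Cauchy–Schwarz gives

$$\frac{sq(x-\tilde m)^2}{1-b}\le\frac{p(x-m)^2}{1-a}+\frac{(m-\tilde m)^2}{\Delta_q}.$$

Add the last two displays and sum over coordinates. With $w_s(m)=e^{-\sum_im_i^2/(2a_i)}$ and $w_1(\tilde m)=e^{-\sum_i\tilde m_i^2/(2b_i)}$, we obtain

$$\phi_{S_s}(x-m)^p\,w_s(m)\le C\big[\phi_{S_1}(x-\tilde m)^q\,w_1(\tilde m)\big]^s .$$

Take $p$th roots, integrate against $g(x)\,dx$, and apply Hölder's inequality. Since $p-sq=1-s$,

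$$(K_sg(m))^p\,w_s(m)\le C\big[(K_1g(\tilde m))^q\,w_1(\tilde m)\big]^s\Big(\int g\Big)^{1-s}.$$

For both values of $p$, $\Phi(K_sg(m))\le(K_sg(m))^p$. Minimizing the right side over $q$ gives

$$\Phi(K_sg(m))\,w_s(m)\le C\big[\Phi(K_1g(\tilde m))\,w_1(\tilde m)\big]^s\Big(\int g\Big)^{1-s}.$$

Now integrate over $m\in\mathbb B$, apply Hölder's inequality, and change variables to $\tilde m$. The density of $\nu_s$ is at most $Cw_s$. The result follows, with the additional factor

$$C\operatorname{vol}(\mathbb B)^{1-s}\prod_i\big(\sqrt{2\pi b_i}/\mu_i\big)^s .$$

This factor is $\lesssim1$, because $\mu_i\ge b_i\ge e^{-r_i}$ and $e^{s\bar r}\le C$. ∎
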